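# Sample Average Approximation of Risk Functionals: Sharp Fluctuation Bounds for the Optimal Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the optimal value of a risk-averse Sample Average Approximation (SAA) varies from one sample to the next when the complexity of the goal function is unrestricted. For every law-invariant coherent risk measure, we determine the worst-case central moments of this value up to absolute constants. We do so for arbitrary programs, for convex programs of any dimension, and for programs with $N$ decisions. The rate $n^{-1/(2q)}$, which Jin, Krätschmer and Laeven obtain for the SAA error under an entropy condition, turns out to be the exact rate of the fluctuations without that condition. Convexity of the goal function improves this rate for $q>1$, but gives no improvement for inverse S-shaped distortions. In mixed-integer convex programs with Average Value at Risk, the cube root of the number of binary variables appears. This follows from a new concentration inequality for minima of functions with small certificates, which is sharp up to a factor $(\log n)^{1/3}$.

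**Keywords:** Risk-averse stochastic program, Sample average approximation, Concentration of measure, Mixed-integer programming

## 1. Introduction

A decision maker who ranks random losses by a law-invariant risk measure $\rho$ has to solve

$$\inf_{\theta\in\Theta}\rho\big(G(\theta,Z)\big),\tag{1.1}$$

where $\Theta$ is a set of decisions, $Z$ a random vector and $G$ a goal function. If the law of $Z$ is accessible only through i.i.d. observations $Z_1,\dots,Z_n$, one computes instead the SAA value

$$V_n:=\inf_{\theta\in\Theta}\rho_n\big(G(\theta,Z_1),\dots,G(\theta,Z_n)\big).\tag{1.2}$$

Here $\rho_n(x)$ is the risk of the empirical distribution of $x\in\mathbb R^n$.

Jin, Krätschmer and Laeven [6] compare (1.2) with (1.1) by means of the function $\bar h_\rho(t)$, the risk of a unit loss that occurs with probability $t$. Suppose that $G$ is bounded, $\rho$ is coherent and $\bar h_\rho(t)\le \bar N_q t^{1/q}$. They show that the error exceeds $\epsilon$ with probability at most $\exp(-C_1n\epsilon^{2q})$ once $\epsilon>C_2n^{-1/(2q)}$, where $C_2$ grows with the uniform entropy integral of the goal functions. Their lower bound has $\epsilon^q$ in place of $\epsilon^{2q}$.

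Some restriction on complexity is unavoidable in such a result, because a rich decision set overfits the sample and biases $V_n$. It is less clear whether overfitting also makes $V_n$ unstable. This leads to our question: *if two analysts solve (1.2) with independent samples, how far apart can their optimal values be?* We measure this by the central moments

$$\sigma_p(V_n):=\big\|V_n-\mathbb E V_n\big\|_p\qquad(p\ge2).\tag{1.3}$$

The question matters most for large programs, where entropy bounds say little. For the expectation and the Average Value at Risk, $\mathbb EV_n$ is a lower bound for (1.1) that is commonly estimated by replicating the SAA [13]. The number of replications needed is governed by $\sigma_2(V_n)$.

In the risk-neutral case, the bounded differences inequality gives $\sigma_2(V_n)=O(n^{-1/2})$ for every program. For a general risk measure, it gives $\sqrt n\,\bar h_\rho(1/n)$. When $\bar h_\rho(t)=t^{1/q}$ with $q\ge2$, this does not even tend to zero. The correct answer depends on the geometry of the program.

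**Main Theorem (Informal)** *Let $\rho$ be coherent and let $G$ take values in $[0,1]$. Up to absolute constants, the largest possible standard deviation of $V_n$ is*

$$\sup\{\rho(Y)\mid 0\le Y\le1,\ (\mathbb EY)^2\le 1/n\}\quad\text{over all programs,}$$

$$\sup\{\rho(Y)\mid 0\le Y\le1,\ \mathbb E[Y^2]\le 1/n\}\quad\text{over convex programs of any dimension.}$$

*For $\rho=AV@R_\alpha$ with $k=(1-\alpha)n\ge1$, and programs with $D\le n$ binary variables, it is*

$$\frac{\min\{k,\ \sqrt k+\sqrt D\}}{k}\qquad\text{or}\qquad\frac{\min\{k,\ \sqrt n,\ \sqrt k+(kD)^{1/3}\}}{k}.\tag{1.4}$$

*The first expression applies if there are no other variables. The second applies, up to a factor $(\log n)^{1/3}$, if the program is convex in arbitrarily many further continuous variables.*

The paper contributes the following.

- We give matching upper and lower bounds on (1.3) for each coherent risk measure, each $n$ and each $p\le n$, over all programs, convex programs and programs with $N$ decisions. In particular, the exponent $2q$ of [6] is exact for the fluctuations of unrestricted programs.
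- We prove a concentration inequality for the minimum of $N$ functions with certificates of size $k$. It replaces the order $\sqrt{k\log N}$ of the union bound by $\sqrt k+(k\log N)^{1/3}$. Our lower bound shows that binary and continuous variables together can cause larger fluctuations than either kind alone.
- We determine the worst case for inverse S-shaped distortions, and show that affine goal functions already attain it.

### 1.1. Related literature

The error bounds of [1, 6, 9] also bound (1.3), but they depend on the complexity of the program. The limit theorems of [5, 10] describe the fluctuations of a fixed program as $n\to\infty$. For a single decision, Duchi and Namkoong [4] and Levy et al. [12] prove concentration and variance bounds for divergence risk measures, including the order $((1-\alpha)n)^{-1/2}$ for $AV@R_\alpha$. Theorem 3.2 shows that this order survives convex optimization in any dimension. We know of no earlier result that identifies the worst-case fluctuations of a risk-averse optimal value.

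Several of our tools have known origins. Kania [8] identifies $\bar h_\rho$ as the exact modulus of continuity of $\rho$ in total variation, and Lemma 7.1 is a version of his regularization of tail weights. The upper bounds in Theorems 3.1 and 3.2 are short applications of Talagrand's convex distance inequality [16]. The main point of these theorems is that the bounds are attained for every $\rho$. The use of one-sided increments for minimal empirical risks goes back to Boucheron, Lugosi and Massart [3].

The random ordering in the proof of Theorem 4.1 is inspired by the satisfiability coding lemma of Paturi, Pudlák and Zane [15]; see also [14]. Our lower bounds use Le Cam's two-point method and the Gilbert–Varshamov construction of codes.

### 1.2. Outline

Section 2 fixes the notation. Section 3 treats general, convex and finite programs, Section 4 mixed-integer programs, and Section 5 inverse S-shaped distortions. Section 6 lists what remains open. The proofs are in Section 7, and Appendix A states the two concentration inequalities that we quote.

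## 2. Set up

Except in Remark 3.3 and Section 5, $\rho$ is a law-invariant coherent risk measure with the Lebesgue property, defined on the bounded random variables of an atomless probability space. We set $\bar h_\rho(t):=\rho(\mathbb 1_A)$ for $\mathbb P(A)=t$, and $\bar h_\rho(t):=1$ for $t>1$. By the Kusuoka representation [11], $\bar h_\rho$ is a supremum of concave distortion functions. Hence

$$\bar h_\rho(t)\le\bar h_\rho(\lambda t)\le\lambda\,\bar h_\rho(t)\qquad(\lambda\ge1).\tag{2.1}$$

It is known that $\bar h_\rho(t)=\sup\{\rho(Y)\mid0\le Y\le1,\ \|Y\|_1\le t\}$ (see [8, Theorem B]). We also need its quadratic counterpart

$$\bar g_\rho(t):=\sup\{\rho(Y)\mid0\le Y\le1,\ \|Y\|_2\le t\},$$

which satisfies (2.1) by positive homogeneity.

Throughout, $n\ge p\ge2$ are integers and $\bar h_k:=\bar h_\rho(k/n)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Coherence and law-invariance give

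$$\rho_n(x)=\max_{w\in W}\langle w,x\rangle,\qquad \bar h_k=\max_{w\in W}(w_1+\dots+w_k),$$

for a compact, convex, permutation-invariant set $W$ of probability vectors. Averaging the first $k$ entries of a maximizer in the second formula, and then permuting, shows that

$$\rho_n(x)\ge\frac{\bar h_k}{k}\sum_{i\in I}x_i\qquad(x\ge0,\ |I|\le k\le n).\tag{2.2}$$

A *program* consists of a compact set $\Theta\subset\mathbb R^m$, with $m$ arbitrary, a law of $Z$, and a goal function satisfying the following conditions.

**(A 1)** $G$ takes values in $[0,1]$ and is Borel measurable in $z$.

**(A 2)** There is a countable $\bar\Theta\subset\Theta$ such that each $G(\theta,\cdot)$ is the pointwise limit of a sequence $G(\theta_l,\cdot)$ with $\theta_l\in\bar\Theta$.

Other bounded ranges reduce to (A 1) by scaling, and (A 2) only ensures that $V_n$ is measurable. We distinguish four classes.

- $\mathcal C_{\rm all}$ contains all programs.
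- $\mathcal C_{\rm cvx}$ contains those with $\Theta$ convex and $G(\cdot,z)$ convex and continuous for every $z$.
- $\mathcal C_{\rm fin}(N)$ contains those with $|\Theta|\le N$.
- $\mathcal C_{\rm mix}(N)$ contains those for which $\Theta$ is a union of at most $N$ compact convex sets, on each of which every $G(\cdot,z)$ is convex and continuous.

A mixed-integer convex program with $D$ binary variables belongs to $\mathcal C_{\rm mix}(2^D)$. For a class $\mathcal C$, we write $S_{n,p}(\mathcal C)$ for the supremum of $\sigma_p(V_n)$ over $\mathcal C$.

## 3. Fluctuations of the Optimal Value

We begin without any structural assumption. Let $\operatorname{med}V_n$ denote a median of $V_n$.

**Theorem 3.1** *Every program satisfies*

$$\mathbb P\Big(|V_n-\operatorname{med}V_n|>\bar h_\rho\big(\sqrt{x/n}\big)\Big)\le4e^{-x/4}\qquad(x>0).\tag{3.1}$$

*Moreover, $S_{n,p}(\mathcal C_{\rm all})\asymp\bar h_\rho(\sqrt{p/n})$.*

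Under the condition $\bar h_\rho(t)\le\bar N_qt^{1/q}$ of [6], inequality (3.1) gives

$$\mathbb P\big(|V_n-\operatorname{med}V_n|>\epsilon\big)\le4\exp\Big(-\frac{n\epsilon^{2q}}{4\bar N_q^{2q}}\Big)\qquad(\epsilon>0).$$

This has the form of the bound in [6], but needs neither an entropy condition nor a lower limit on $\epsilon$. If $\bar h_\rho(t)=t^{1/q}$, the second assertion shows that the exponent $2q$ cannot be reduced. The extremal programs grow with $n$, so this does not imply that the error rate in [6] is sharp for a fixed class of goal functions.

For convex programs, the $L^1$-norm is replaced by the $L^2$-norm.

**Theorem 3.2** *For programs in $\mathcal C_{\rm cvx}$, inequality (3.1) holds with $\bar g_\rho$ in place of $\bar h_\rho$. Moreover, $S_{n,p}(\mathcal C_{\rm cvx})\asymp\bar g_\rho(\sqrt{p/n})$. This order is attained by an affine goal function on $[0,1]^n$.*

Both theorems are proved in Section 7.2.

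**Remark 3.3** The two tail bounds extend to a normalized convex risk measure $\rho$ with Kusuoka penalty $\beta_\rho$. Let $\rho^*(X)$ be the supremum of $\int AV@R_\alpha(X)\,\mu(d\alpha)$ over all $\mu$ with $\beta_\rho(\mu)\le2$. Only these $\mu$ matter for losses in $[0,1]$, so $\rho(X')\le\rho(X)+\rho^*(X'-X)$ for such losses. The same proof then applies with $\bar h_{\rho^*}$ and $\bar g_{\rho^*}$.

### 3.1. Finitely Many Decisions

The next theorem interpolates between a single decision and Theorem 3.1.

**Theorem 3.4** *Let $N\in\mathbb N$ and $D:=\min\{n,\log N\}$. Then*

$$S_{n,p}\big(\mathcal C_{\rm fin}(N)\big)\asymp\max_{p\le k\le n}\bar h_k\sqrt{\frac pk}+\bar h_\rho\Big(\frac{\sqrt{pD}}{n}\Big).$$

The proof is in Section 7.3. The first term is the worst case for one decision, so the size of $\Theta$ enters only additively. Table 1 evaluates the three theorems for $p=2$. For its second row, note that $\bar g_\rho(\sqrt{2/n})\asymp\max_{w\in W}\|w\|_2$ by (7.4) below.

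| Class | Distortion $t^{1/q}$ | $AV@R_\alpha$, $k=(1-\alpha)n\ge1$ |
|---|---|---|
| One decision | $n^{-1/(q\vee2)}$ | $k^{-1/2}$ |
| Convex | $n^{-1/(q\vee2)}$, times $\sqrt{\log n}$ if $q=2$ | $k^{-1/2}$ |
| $N$ decisions | $n^{-1/(q\vee2)}+(\sqrt D/n)^{1/q}$ | $\min\{1,\sqrt{k+D}/k\}$ |
| All | $n^{-1/(2q)}$ | $\min\{1,\sqrt n/k\}$ |

Table 1: Order of the largest standard deviation of $V_n$. Constants in the middle column may depend on $q$.

## 4. Mixed-Integer Programs

Table 1 suggests that, for $AV@R_\alpha$, continuous variables should be harmless in a mixed-integer convex program as well. This is false. The correct order comes from the following inequality, which does not involve risk measures.

**Theorem 4.1** *Let $k\ge1$, and let $f_1,\dots,f_N$ be bounded measurable functions of $(Z_1,\dots,Z_n)$. Suppose that for every $j$ and every point $y$ there is a vector $w\in[0,1]^n$ with $\sum_iw_i\le k$ such that*

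$$f_j(x)\ge f_j(y)-\sum_{i=1}^nw_i\mathbb 1\{x_i\ne y_i\}\qquad\text{for all }x.\tag{4.1}$$

*Then*

$$\sigma_p\Big(\min_{j\le N}f_j\Big)\lesssim\sqrt{pk}+(pk\log N)^{1/3}.$$

The vector $w$ is a certificate of size $k$ for the value $f_j(y)$. For $N=1$, the bound is a classical consequence of [16]. The theorem says that this bound persists for the minimum of as many as $e^{\sqrt{pk}}$ functions. Its proof is in Section 7.4.

**Theorem 4.2** *Let $N\in\mathbb N$ and $k_\ell:=\ell/\bar h_\ell$. For all integers $1\le\ell\le n$ and $p\le m\le n$,*

$$\min\Big\{\bar h_\rho\Big(\frac{\sqrt{pm}}n\Big),\ \frac{\bar h_m\log N}{m\log n}\Big\}\ \lesssim\ S_{n,p}\big(\mathcal C_{\rm mix}(N)\big)\ \lesssim\ \bar h_\ell+\sqrt{\frac p{k_\ell}}+\Big(\frac{p\log N}{k_\ell^2}\Big)^{1/3}.$$

For several standard risk measures, these bounds lead to an almost exact answer.

**Corollary 4.3** *Suppose that $\bar h_\rho(t)\le\kappa t$ for all $t$, and $\bar h_\rho(1/\kappa)\ge1/2$. Put $k:=n/\kappa$ and*

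$$\Lambda(D):=\min\Big\{1,\ \frac{\sqrt{pn}}k,\ \sqrt{\frac pk}+\Big(\frac{pD}{k^2}\Big)^{1/3}\Big\}.$$

*Then $\Lambda(\log N/\log n)\lesssim S_{n,p}(\mathcal C_{\rm mix}(N))\lesssim \Lambda(\log N)$.*

**Example 4.4** The corollary covers $AV@R_\alpha$ with $\kappa=1/(1-\alpha)$, and the dual moments distortion $1-(1-t)^\kappa$. By the formula for $\bar h_\rho$ in [6, Example 3.3], it also covers expectiles of level $\alpha\ge1/2$, with $\kappa=\alpha/(1-\alpha)$. When $k$ and $\kappa$ are large, purely binary programs keep the standard deviation $k^{-1/2}$ up to about $k$ binary variables. Mixed programs can lose it from about $\sqrt k\log n$ binary variables on.

The case of $AV@R_\alpha$ also shows that Theorem 4.1 is sharp up to a factor $(\log n)^{1/3}$ whenever it improves on the elementary bound $\min\{k,\sqrt{pn}\}$.

Finally, we can say how many binary variables it takes to produce the rate of [6].

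**Corollary 4.5** *Let $q>1$, and let $\bar h_\rho(t)/t^{1/q}$ be bounded away from $0$ and $\infty$ on $(0,1]$. If $\log N_n\ge n^{1-1/(2q)}\log n$, then $S_{n,2}(\mathcal C_{\rm mix}(N_n))$ is of order $n^{-1/(2q)}$. If $\log N_n=o(n^{1-1/(2q)})$, then it is $o(n^{-1/(2q)})$.*

Without continuous variables, $\log N_n$ must be at least of order $n$ to reach this rate, by Theorem 3.4. Theorem 4.2 and its corollaries are proved in Section 7.5.

## 5. Inverse S-Shaped Distortion Functions

Let $h$ be a continuous distortion function that is concave on $[0,t_0]$ and strictly convex on $[t_0,1]$, with $0<h(t_0)<1$. Write $\check h(t):=1-h(1-t)$. The associated risk measure

$$\rho_h(X)=\int_0^\infty h\big(\mathbb P(X>t)\big)\,dt-\int_0^\infty\check h\big(\mathbb P(X<-t)\big)\,dt\tag{5.1}$$

is not convex. As a result, the gain in Theorem 3.2 disappears completely.

**Theorem 5.1** *For $\rho=\rho_h$, both $S_{n,p}(\mathcal C_{\rm all})$ and $S_{n,p}(\mathcal C_{\rm cvx})$ are equal, up to factors depending only on $h$, to*

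$$h\big(\sqrt{p/n}\big)+\max_{p\le k\le n}\check h(k/n)\sqrt{p/k}.$$

*This order is attained by affine goal functions on a simplex.*

The proof is in Section 7.6.

**Example 5.2** Suppose that $h(t)$ and $\check h(t)$ are both of order $t^\gamma$ near zero, as for the Tversky–Kahneman function with parameter $\gamma$ (see [6, Section 8.2]). Then the largest standard deviation is of order $n^{-\gamma/2}$, even over affine goal functions.

## 6. Conclusion and Discussion

The SAA value of a bounded risk-averse program concentrates whatever the complexity of the goal function. For every coherent risk measure, we found the exact order of this concentration over general, convex and finite programs. These results concern the fluctuations only and do not bound the bias.

Our answer for mixed-integer programs is incomplete in two respects. Corollary 4.3 leaves a factor $(\log n)^{1/3}$. For other risk measures, such as the distortion $t^{1/q}$, we have the threshold in Corollary 4.5, but the two bounds of Theorem 4.2 do not match below it.

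## 7. Proofs

For a sample $y$, we write $y^{i,z}$ for the sample with $y_i$ replaced by $z$, and $G(\theta,y)$ for the vector $(G(\theta,y_i))_{i\le n}$. For a function $f$ of the sample, we set

$$\Gamma_f(y):=\sum_{i=1}^n\int\big[(f(y^{i,z})-f(y))^+\big]^2\,\mathbb P^Z(dz).$$

If $\mathbb Ee^{\xi_j}\le1$ for $j\le N$, then $\mathbb P(\max_j\xi_j>\log N+s)\le e^{-s}$. Therefore

$$\big\|\max_{j\le N}\xi_j^+\big\|_p\le p+\log N.\tag{7.1}$$

### 7.1. Auxiliary Lemmas

The first lemma caps the weight of a single observation.

**Lemma 7.1** *For $1\le\ell\le n$, let $W_\ell:=\{w\in W\mid\max_iw_i\le\bar h_\ell/\ell\}$ and $\rho_{n,\ell}(x):=\max_{w\in W_\ell}\langle w,x\rangle$.*

1. *If the entries of $x$ lie in an interval of length one, then $0\le\rho_n(x)-\rho_{n,\ell}(x)\le\bar h_\ell$.*
2. *Wherever $\partial_i\rho_{n,\ell}(x)$ exists, it lies between $0$ and $a_\ell(k):=\bar h_{k\vee\ell}/(k\vee\ell)$, for every integer $0\le k\le1+\#\{j\mid x_j>x_i\}$.*

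**Proof** By cash-invariance, we may take $x\in[0,1]^n$ in 1). Replacing the $\ell$ largest entries of $w\in W$ by their mean gives an element of $W_\ell$ and lowers $\langle w,x\rangle$ by at most $\bar h_\ell$.

In 2), the derivative equals $w_i$ for a maximizer $w\in W_\ell$. If $x_j>x_i$, then $w_j\ge w_i$, since otherwise exchanging the two weights would increase $\langle w,x\rangle$. Thus $kw_i\le\bar h_k$. Also $w_i\le\bar h_\ell/\ell$ by definition. □

The second lemma shows that a statistic which is sensitive to the law of $Z$ must fluctuate under some law. For laws on a finite set, let $H(P,Q):=\|\sqrt P-\sqrt Q\|_2$.

**Lemma 7.2** *Let $E$ be finite and $V:E^n\to\mathbb R$. Let $S$ be the supremum of $\sigma_p(V)$ over all laws of $Z$ on $E$. Then, for any two such laws,*

$$|\mathbb E_PV-\mathbb E_QV|\lesssim S\big(1+H(P,Q)\sqrt{n/p}\big).$$

*The same bound holds for $b-a$ whenever $P^n(V\le a)\ge1/2$ and $Q^n(V\ge b)\ge1/2$.*

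**Proof** The unit vectors $\sqrt P$ and $\sqrt Q$ are joined by a great-circle arc of length at most $2H(P,Q)$, all of whose points are square roots of laws. Cut it into at most $1+2H(P,Q)\sqrt{n/p}$ pieces of length $\psi\le\sqrt{p/n}\le1$.

Let $P',P''$ be the ends of one piece, and $\mu',\mu''$ the corresponding means of $V$. The product laws have Hellinger affinity $\cos^n\psi\ge e^{-n\psi^2}\ge e^{-p}$. By Le Cam's inequality [17, Lemma 2.3], the mass of their minimum is at least half the squared affinity, hence at least $e^{-2p}/2$. Integrating

$$|\mu'-\mu''|^p\le2^{p-1}\big(|V-\mu'|^p+|V-\mu''|^p\big)$$

against this minimum gives $|\mu'-\mu''|\le21S$. Summing over the pieces proves the first claim. The second follows from $\mathbb E_PV\le a+2S$ and $\mathbb E_QV\ge b-2S$. □

Most of our examples share one sampling model. For $m\le n$ and $u\in[0,1]^m$, let $P_u$ give mass $(1+u_j)/(4n)$ to each $j\in\{1,\dots,m\}$, and the remaining mass to $0$. Bounding $H^2$ by the $\chi^2$-divergence gives

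$$H(P_0,P_u)^2\le\frac{\|u\|_2^2}{4n}+2\Big(\frac{\|u\|_1}{4n}\Big)^2\le\frac{\|u\|_2^2}n.\tag{7.2}$$

Let $O\subset\{1,\dots,m\}$ be the set of observed nonzero scenarios. The probability $1-(1-(1+u_j)/(4n))^n$ of $\{j\in O\}$ has derivative at least $1/8$ in $u_j$. Hence

$$P_u^n(j\in O)-P_0^n(j\in O)\ge u_j/8.\tag{7.3}$$

Both estimates, and the next lemma, remain valid if a fixed mass $\mu\le1/4$ is moved from $0$ to further scenarios, in the same way for all $u$.

**Lemma 7.3** *Let $48^2p\le m\le n$ and $r:=\lceil\sqrt{pm}\rceil$. There are $u\in[0,1]^m$ and an integer $1\le T<m$ such that*

$$H(P_0,P_u)\le48\sqrt{p/n},\qquad P_0^n(|O|\le T)\ge\tfrac34,\qquad P_u^n(|O|\ge T+r)\ge\tfrac34.$$

**Proof** Take $u_j=24r/m\le1$ and $T=\lfloor\mathbb E_{P_0}|O|\rfloor+r$. The first claim follows from (7.2), and (7.3) gives $m\ge\mathbb E_{P_u}|O|\ge T+2r$. The events $\{j\in O\}$ are pairwise negatively correlated, so $|O|$ has variance at most $m/4\le r^2/4$ under both laws. Chebyshev's inequality completes the proof. □

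In this setting, $\mathcal S$ denotes the family of $T$-element subsets of $\{1,\dots,m\}$. For $\theta\in[0,1]^m$, we put $G_0(\theta,j):=1-\theta_j$ and $G_0(\theta,0):=0$. One may read $\theta_j$ as the insured share of scenario $j$.

**Lemma 7.4**

1. *For $p\le k\le n$, we have $S_{n,p}(\mathcal C_{\rm fin}(1))\gtrsim\bar h_k\sqrt{p/k}$.*
2. *For $0\le m\le n$, we have $S_{n,p}(\mathcal C_{\rm fin}(2^m))\gtrsim\bar h_\rho(\sqrt{pm}/n)$.*

**Proof** For 1), take one Bernoulli loss, with parameter $0$ under $P$ and $k/n$ under $Q$. Then $H(P,Q)^2\le2k/n$, and $V_n=0$ under $P$. A binomial law with integer mean $k$ has median $k$ [7], so $Q^n(V_n\ge\bar h_k)\ge1/2$. Now apply Lemma 7.2.

If $m<48^2p$, then 2) follows from 1) with $k=p$ and (2.1). Otherwise, use $G_0$ on $\Theta=\{\mathbb 1_s\mid s\in\mathcal S\}$. If $|O|\le T$, then $V_n=0$. If $|O|\ge T+r$, every decision leaves at least $r$ observations with loss one, so $V_n\ge\bar h_r$. Lemmas 7.2 and 7.3 give the claim. □

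### 7.2. Proofs of Theorems 3.1 and 3.2

*Upper bounds.* Let $A:=\{V_n\le a\}$, and let $y$ have convex distance less than $\sqrt x$ from $A$ (see Theorem A.1). Then there are samples $y^l\in A$ and convex weights $\lambda_l$ such that

$$u:=\sum_l\lambda_lu^l,\qquad u^l:=(\mathbb 1\{y^l_i\ne y_i\})_{i\le n},$$

satisfies $\|u\|_2^2\le x$. Given $\eta>0$, choose $\theta_l$ with $\rho_n(G(\theta_l,y^l))\le a+\eta$. By (A 1), we have $G(\theta_l,y)\le G(\theta_l,y^l)+u^l$ coordinatewise.

Since $\|u\|_1\le\sqrt{nx}$, some $u^l$ has at most $\sqrt{nx}$ nonzero entries. Using this $\theta_l$ and letting $\eta\downarrow0$ gives $V_n(y)\le a+\bar h_\rho(\sqrt{x/n})$. In a convex program, we may use $\sum_l\lambda_l\theta_l$ instead. This gives $V_n(y)\le a+\rho_n(u)\le a+\bar g_\rho(\sqrt{x/n})$.

Let $\psi(x)$ stand for $\bar h_\rho(\sqrt{x/n})$ or $\bar g_\rho(\sqrt{x/n})$, respectively. Theorem A.1 yields

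$$\mathbb P(V_n\le a)\,\mathbb P\big(V_n>a+\psi(x)\big)\le e^{-x/4}.$$

Taking $a=\operatorname{med}V_n$, and then $a\uparrow\operatorname{med}V_n-\psi(x)$, proves both tail bounds. By (2.1), they imply

$$\mathbb P\big(|V_n-\operatorname{med}V_n|>s\psi(p)\big)\le4e^{-s^2p/4}\qquad(s\ge1).$$

Integration gives $\sigma_p(V_n)\lesssim\psi(p)$.

*Lower bounds.* For Theorem 3.1, use Lemma 7.4 with $m=n$. For Theorem 3.2, put $\gamma:=\max\{\rho_n(u)\mid u\in[0,1]^n,\ \|u\|_2^2\le p\}$. We first note that

$$\gamma\le\bar g_\rho\big(\sqrt{p/n}\big)\le\sqrt2\,\gamma.\tag{7.4}$$

The first inequality is clear. For the second, let $Y^*$ be the decreasing rearrangement of an admissible $Y$. Put $u_1=1$ and $u_i=Y^*((i-1)/n)$ for $i\ge2$. Then $\rho(Y)\le\rho_n(u)$ and $\|u\|_2^2\le1+p\le2p$, so $u/\sqrt2$ is admissible for $\gamma$.

Now choose an admissible $u$ and $w\in W$ with $\langle w,u\rangle=\gamma$. On $\Theta=[0,1]^n$, consider the affine goal function

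$$G(\theta,z):=\tfrac12\big(\langle w,\theta\rangle+G_0(\theta,z)\big)\in[0,1].$$

Permute $w$ so that, for each $j\in O$, one observation of scenario $j$ receives the weight $w_j$. This shows that the empirical risk of $G_0(\theta,\cdot)$ is at least $\sum_{j\in O}w_j(1-\theta_j)$. Hence $\theta=\mathbb 1_O$ is optimal, and

$$V_n=\tfrac12\sum_{j\in O}w_j.$$

By (7.3), the means of $V_n$ under $P_u$ and $P_0$ differ by at least $\gamma/16$. By (7.2), $H(P_0,P_u)\le\sqrt{p/n}$. Lemma 7.2 completes the proof. □

### 7.3. Proof of Theorem 3.4

The lower bound follows from Lemma 7.4 with $m=\min\{n,\lfloor\log_2N\rfloor\}\ge D/2$.

For the upper bound, Theorem 3.1 allows us to assume $D=\log N\le n$. Put $\ell:=\max\{p,\lceil\sqrt{pD}\rceil\}\le n$. By (2.1),

$$\bar h_\ell\le\bar h_p+2\bar h_\rho\big(\sqrt{pD}/n\big).$$

Let $f$ be the value of (1.2) with $\rho_{n,\ell}$ in place of $\rho_n$. Then $|V_n-f|\le\bar h_\ell$, and changing one observation changes $f$ by at most $\bar h_\ell/\ell$.

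Write $K_\theta(t):=\#\{i\mid G(\theta,y_i)>t\}$ and $\pi_\theta(t):=\mathbb P(G(\theta,Z)>t)$. Let $\hat\theta$ attain $f(y)$. We keep this decision and move the $i$-th loss to its new value. Lemma 7.1 gives

$$f(y^{i,z})-f(y)\le\int_0^1a_\ell\big(K_{\hat\theta}(t)\big)\,\mathbb 1\{t<G(\hat\theta,z)\}\,dt.$$

Set $\Delta(t):=\max_\theta(n\pi_\theta(t)-2K_\theta(t))^+$. Minkowski's inequality yields

$$\sqrt{\Gamma_f}\le\int_0^1a_\ell\big(K_{\hat\theta}(t)\big)\sqrt{n\pi_{\hat\theta}(t)}\,dt\le\sqrt2\max_{\ell\le k\le n}\frac{\bar h_k}{\sqrt k}+\frac{\bar h_\ell}\ell\int_0^1\sqrt{\Delta(t)}\,dt.$$

Since $K_\theta(t)$ is binomial, $\mathbb Ee^{-K_\theta(t)}\le e^{-n\pi_\theta(t)/2}$. Hence (7.1) gives $\|\Delta(t)\|_p\le2(p+D)\le4\ell^2/p$ for every $t$. By Theorem A.2 and $p\le\ell$,

$$\sigma_p(f)\lesssim\max_{p\le k\le n}\bar h_k\sqrt{p/k}+\bar h_\ell.$$

The bound on $\bar h_\ell$ completes the proof. □

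### 7.4. Proof of Theorem 4.1

The idea is to smooth each $f_j$ by partly optimizing over a random set of coordinates. By (4.1), this changes $f_j$ very little. We show that it also makes the increments of $f_j$ small, with a probability high enough for a union bound.

Put $r:=\sqrt{pk}+(pk\log N)^{1/3}$ and $L:=p+\log N$. By (4.1), $\min_jf_j$ oscillates by at most $k$, so we may assume $r<k$. Then

$$p\le r,\qquad pk\le r^2,\qquad pkL\le2r^3.\tag{7.5}$$

Set $\varepsilon:=r/k$ and $\beta:=\max\{1,L/r\}$. In Steps 1–3, $f$ is any one of the $f_j$.

*Step 1: Smoothing.* For $R\subset\{1,\dots,n\}$, define

$$f_R(y):=-\frac1\beta\log\int e^{-\beta f(z_R,\,y_{R^c})}\prod_{i\in R}\mathbb P^Z(dz_i).$$

Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of the sample, and let $\mathbb E_U$ denote the expectation over them. Put

$$R(t):=\{i\mid U_i<t\},\qquad\tilde f:=\frac1\varepsilon\int_0^\varepsilon\mathbb E_Uf_{R(t)}\,dt.$$

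By (4.1), changing one coordinate changes $f$ by at most one. The functions $f_R$ and $\tilde f$ inherit this property. Also by (4.1), $f_R(y)\ge f(y)-\sum_{i\in R}w_i$, where $w$ does not depend on $R$. Therefore

$$\mathbb E_Uf_{R(t)}\ge f-r\quad(t\le\varepsilon),\qquad\tilde f\ge f-r.\tag{7.6}$$

In the other direction, integrating first over the coordinates in $R$ shows that $\mathbb Ee^{\beta(f_R-f)}=1$. By Jensen's inequality,

$$\mathbb Ee^{\beta(\tilde f-f)}\le1.\tag{7.7}$$

*Step 2: One coordinate.* For $i\notin R$, let

$$v_{R,i}(y):=\int\big(f_R(y^{i,z})-f_R(y)\big)^2\,\mathbb P^Z(dz)\in[0,1].$$

We claim that, with $c:=1/300$ and for every $y$,

$$\int\exp\Big(\Big[\tfrac\beta2\big(f_{R\cup\{i\}}-f_R\big)+c\,v_{R,i}\Big](y^{i,z})\Big)\,\mathbb P^Z(dz)\le1.\tag{7.8}$$

Write $\phi(z):=\exp\big(\beta(f_{R\cup\{i\}}-f_R)(y^{i,z})\big)$ and $v(z):=v_{R,i}(y^{i,z})$. All integrals in this step are with respect to $\mathbb P^Z$. We have $\int\phi=1$, so

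$$\delta:=\int(\sqrt\phi-1)^2=2-2\int\sqrt\phi.$$

Since $\beta\ge1$ and $\min\{1,|\log s|\}\le3|\sqrt s-1|$ for $s>0$,

$$|f_R(y^{i,z})-f_R(y^{i,z'})|\le\min\Big\{1,\Big|\log\frac{\phi(z)}{\phi(z')}\Big|\Big\}\le3\big|\sqrt{\phi(z)}-1\big|+3\big|\sqrt{\phi(z')}-1\big|.$$

Hence $\int v\le36\delta$. Using $\sqrt\phi\le2+(\sqrt\phi-1)^2$ and $v\le1$, we get $\int v\sqrt\phi\le73\delta$. As $e^{cv}\le1+2cv$, the left side of (7.8) is

$$\int\sqrt\phi\,e^{cv}\le1-\delta/2+146c\,\delta\le1.$$

*Step 3: All coordinates.* Fix distinct values of $U_1,\dots,U_n$. List $R(\varepsilon)$ as $i_1,i_2,\dots$ in increasing order of the $U_i$, and multiply the integrands of (7.8) for the pairs $(R,i)=(\{i_1,\dots,i_{l-1}\},i_l)$. The $l$-th factor does not depend on the coordinates $i_1,\dots,i_{l-1}$. We may therefore integrate out the coordinates $i_1,i_2,\dots$ in this order, applying (7.8) each time. The differences telescope, and we obtain

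$$\mathbb E\exp\Big(\tfrac\beta2\big(f_{R(\varepsilon)}-f\big)+c\sum_{i\in R(\varepsilon)}v_{R(U_i),i}\Big)\le1.\tag{7.9}$$

Next, conditioning on $U_i=t$ gives

$$\mathbb E_U\sum_{i\in R(\varepsilon)}v_{R(U_i),i}=\sum_{i=1}^n\int_0^\varepsilon\mathbb E_U\,v_{R(t)\setminus\{i\},i}\,dt\ge\varepsilon\,\Gamma_{\tilde f}.$$

The inequality follows from Jensen's inequality for the average defining $\tilde f$, because $f_R$ does not depend on coordinate $i$ when $i\in R$. Now average (7.9) over $U$ and move $\mathbb E_U$ into the exponent, again by Jensen's inequality. With (7.6), this yields

$$\mathbb E\exp\big(c\,\varepsilon\,\Gamma_{\tilde f}-\beta r/2\big)\le1.\tag{7.10}$$

*Step 4: The minimum.* Let $g:=\min_j\tilde f_j$. By (7.6), (7.7) and (7.1),

$$\big\|g-\min_jf_j\big\|_p\le r+L/\beta\le2r.$$

If $j$ attains the minimum at $y$, then $g(y^{i,z})-g(y)\le\tilde f_j(y^{i,z})-\tilde f_j(y)$. Thus $\Gamma_g\le\max_j\Gamma_{\tilde f_j}$. From (7.10), (7.1), $\beta r\le r+L$ and (7.5), we conclude that

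$$\|\Gamma_g\|_p\le\frac{\beta r/2+L}{c\,\varepsilon}\lesssim k+\frac{kL}r\lesssim\frac{r^2}p.$$

Theorem A.2 with $b=1$ gives $\sigma_p(g)\lesssim r+p\le2r$. This completes the proof. □

### 7.5. Proofs of the Remaining Results from Section 4

**Proof of Theorem 4.2** Let $\Theta_1,\dots,\Theta_N$ be the convex pieces, and put

$$f_j(y):=k_\ell\min_{\theta\in\Theta_j}\ \max_{w\in W_\ell}\ \langle w,G(\theta,y)\rangle.$$

By the minimax theorem, for each $j$ and $y$ there is $w\in W_\ell$ with $f_j(y)=k_\ell\min_{\theta\in\Theta_j}\langle w,G(\theta,y)\rangle$. For every other sample $x$,

$$f_j(x)\ge k_\ell\min_{\theta\in\Theta_j}\langle w,G(\theta,x)\rangle\ge f_j(y)-\sum_ik_\ell w_i\mathbb 1\{x_i\ne y_i\}.$$

The weights $k_\ell w_i$ lie in $[0,1]$ and sum to $k_\ell\ge1$, so Theorem 4.1 applies. Since $|V_n-\min_jf_j/k_\ell|\le\bar h_\ell$, the upper bound follows.

For the lower bound, Lemma 7.4 1) with $k=p$ settles the case $m<48^2p$. Otherwise, we use the setting of Lemma 7.3. Put

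$$d:=1+\Big\lfloor\frac{\log N}{2\log(n+1)}\Big\rfloor\gtrsim\frac{\log N}{\log n}.$$

For each $s\in\mathcal S$, at most $(m+1)^{2(d-1)}\le N$ sets $s'\in\mathcal S$, including $s$ itself, satisfy $|s\setminus s'|<d$. Greedy coloring therefore splits $\mathcal S$ into at most $N$ classes such that $|s\setminus s'|\ge d$ for distinct members of a class. Let $\Theta_j$ be the convex hull of the indicators of the sets in class $j$, and use the goal function $G_0$.

If $|O|\le T$, then $V_n=0$. Suppose that $|O|\ge T+r$. Then $|s\setminus O|\le|O\setminus s|$ for $s\in\mathcal S$, and hence

$$|s\setminus s'|\le|O\setminus s|+|O\setminus s'|.$$

So each class contains at most one $s$ with $|O\setminus s|<d/2$. Consider a decision $\theta=\sum_s\lambda_s\mathbb 1_s\in\Theta_j$.

- If some $\lambda_s\ge1/2$, at least $r$ observations have loss at least $1/2$. The risk is then at least $\bar h_r/2$.
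- Otherwise, $\sum_{z\in O}(1-\theta_z)=\sum_s\lambda_s|O\setminus s|\ge d/4$. By (2.2), the risk is at least $d\,\bar h_m/(4m)$.

Thus $V_n\ge\min\{\bar h_r/2,\ d\,\bar h_m/(4m)\}$. Lemmas 7.2 and 7.3 complete the proof. □

**Proof of Corollary 4.3** By (2.1), $\frac12\min\{1,\kappa t\}\le\bar h_\rho(t)\le\min\{1,\kappa t\}$. The upper bound follows from Theorem 3.1 and from Theorem 4.2 with $\ell=1$, because $k_1\ge k$ and $\bar h_1=1/k_1\le\sqrt{p/k_1}$.

For the lower bound, Lemma 7.4 1) at the index $\max\{p,\lceil k\rceil\}$ gives the order $\min\{1,\sqrt{p/k}\}$. With $D':=\log N/\log n$, it remains to obtain the order

$$\tau:=\min\big\{1,\ \sqrt{pn}/k,\ (pD'/k^2)^{1/3}\big\}$$

in the case $\tau^2>p/k$. Take $m:=\lceil\tau^2k^2/p\rceil$. Then $p\le k\le m\le n$ and $m\le2\tau^2k^2/p$. Hence $\bar h_\rho(\sqrt{pm}/n)\ge\tau/2$ and $\bar h_mD'/m\ge\tau/4$, and Theorem 4.2 applies. □

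**Proof of Corollary 4.5** The first claim follows from Theorem 3.1 and from Theorem 4.2 with $m=n$. For the second, fix $\eta\in(0,1)$ and take $\ell=\lceil\eta\sqrt n\rceil$. For large $n$, we have $\bar h_\ell\le C\eta^{1/q}n^{-1/(2q)}$, with $C$ depending only on $\rho$. Moreover, $k_\ell$ is of order $n^{(q+1)/(2q)}$, so the other two terms of the upper bound in Theorem 4.2 are $o(n^{-1/(2q)})$. Now let $\eta\downarrow0$. □

### 7.6. Proof of Theorem 5.1

*Upper bound.* Put $a:=h(t_0)$. By [6, Lemma 4.1],

$$\rho_h(X)=a\rho'(X)-(1-a)\rho''(-X),$$

where $\rho'$ and $\rho''$ are the coherent risk measures with the concave distortions $\min\{h/a,1\}$ and $\min\{\check h/(1-a),1\}$. Let $\ell:=\lceil\sqrt{pn}\rceil$, and let $f$ be the SAA value obtained with $\rho'_{n,\ell}$ and $\rho''_{n,p}$ in place of $\rho'_n$ and $\rho''_n$. By Lemma 7.1,

$$|V_n-f|\le2h\big(\sqrt{p/n}\big)+\check h(p/n).$$

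Fix a decision with loss vector $x$, and let $K(t):=\#\{j\mid x_j<t\}$. By Lemma 7.1 again, changing the $i$-th loss raises the objective by at most

$$\frac{2h(\sqrt{p/n})}\ell+\int_0^1\frac{\check h\big((K(t)\vee p)/n\big)}{K(t)\vee p}\,\mathbb 1\{x_i<t\}\,dt.$$

Each of these $n$ numbers is at most $\big(2h(\sqrt{p/n})+\check h(p/n)\big)/p$. By Minkowski's inequality, their Euclidean norm is at most

$$\frac{2h(\sqrt{p/n})}{\sqrt p}+\max_{p\le k\le n}\frac{\check h(k/n)}{\sqrt k}.$$

Applying this to decisions arbitrarily close to optimal gives the same bound for $\sqrt{\Gamma_f}$. Theorem A.2 yields the upper bound.

*Lower bound.* For one loss equal to $1$ minus a Bernoulli variable, $V_n=1-\check h(K/n)$ with $K$ binomial. The proof of Lemma 7.4 1) then gives the second term. For $k=n$, that term is $\sqrt{p/n}$. In proving the first term, we may therefore assume that $p/n$ is smaller than any given constant depending on $h$. In particular, $n$ is large.

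We convexify the program of Lemma 7.4 2), and add gains that make the mixing of decisions unattractive. Let $\mu:=(1-t_0)/4$ and $m:=\lfloor\mu^2n/400\rfloor$, and use Lemma 7.3. Move mass $\mu$ from scenario $0$ to the uniform law on $E':=\{0,1\}^{\mathcal S}$, and put $J:=\lceil0.4\mu n\rceil$. Under both laws, the following statements hold together with probability at least $3/4$.

- At most $2\mu n$ observations fall in $E'$, and they are distinct.
- For each $s\in\mathcal S$, at least $J$ of them have $z_s=1$.
- For all $s\ne s'$, at most $3J/4$ of them have $z_s=z_{s'}=1$.

Indeed, there are at most $2\cdot4^m$ conditions on counts, and each fails with probability at most $e^{-\mu^2n/200}$ by Hoeffding's inequality. A repetition has probability at most $n^22^{-m}$. From now on, we work on this event.

A pure decision is a pair $(s,I)$ with $s\in\mathcal S$, $I\subset\{z\in E'\mid z_s=1\}$ and $|I|\le J$. Its loss is $1$ on $\{1,\dots,m\}\setminus s$, $-1$ on $I$, and $0$ elsewhere. Let $\Theta$ be the simplex of mixtures of pure decisions, with the loss extended affinely. Passing to $(G+1)/2$ restores (A 1) and only halves the fluctuations.

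Put $c_0:=J/n\in[0.4\mu,0.5\mu]$. If $|O|\le T$, a pure decision achieves $V_n\le-\check h(c_0)$.

Now let $|O|\ge T+r$. Consider a mixture that gives total weight $\lambda_s$ to $s$, and let $g_i$ be the probability under this mixture that $I$ contains observation $i$. Put $c(t):=\#\{i\mid g_i>t\}/n\le2\mu$. The second integral in (5.1) equals $\int_0^1\check h(c(t))\,dt$, and $\int_0^1c(t)\,dt\le c_0$. Note that $\check h$ is strictly concave on $[0,2\mu]$.

If some $\lambda_s\ge1/2$, the first integral in (5.1) is at least $h(r/n)/2$. The second is at most $\check h(c_0)$ by Jensen's inequality.

Otherwise, $\sum_s\lambda_s^2\le1/2$. Drawing two pure decisions independently from the mixture gives

$$\int_0^12t\,c(t)\,dt=\frac1n\sum_ig_i^2\le c_0\Big(\frac34+\frac14\sum_s\lambda_s^2\Big)\le\frac78c_0.$$

Hence $\int_0^1|c(t)-c_0|\,dt\ge c_0/16$, and so $|c(t)-c_0|\ge c_0/32$ on a set of measure at least $c_0/32$. On this set, $\check h(c)$ lies below a supporting line at $c_0$ by at least

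$$2\check h\big((c+c_0)/2\big)-\check h(c)-\check h(c_0).$$

By strict concavity and compactness, this is bounded below by a positive constant depending only on $h$. The supporting line has nonnegative slope and $\int_0^1c(t)\,dt\le c_0$. Consequently, $\int_0^1\check h(c(t))\,dt\le\check h(c_0)-\eta_h$ for some $\eta_h>0$ depending only on $h$.

Combining the two cases, we obtain

$$V_n\ge-\check h(c_0)+\min\{\eta_h,\ h(r/n)/2\}.$$

Finally, $r/n\ge c_h\sqrt{p/n}$ for some $c_h\in(0,1)$, and the concavity of $\min\{h/a,1\}$ gives $h(r/n)\ge a\,c_h\,h(\sqrt{p/n})$. Lemma 7.2 completes the proof. □

## Appendix

### A. Two concentration inequalities

For a set $A$ of samples, the convex distance $d_T(y,A)$ is the smallest Euclidean nor of a point in the convex hull of $\{(\mathbb 1\{x_i\ne y_i\})_{i\le n}\mid x\in A\}$.

**Theorem A.1** (Talagrand [16, Theorem 4.1.1]) *Let $A$ and $B$ be measurable sets in a product probability space. If $d_T(y,A)\ge t$ for all $y\in B$, then $\mathbb P(A)\,\mathbb P(B)\le e^{-t^2/4}$.*

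**Theorem A.2** (Boucheron, Bousquet, Lugosi and Massart [2, Theorems 2 and 4], applied to $-f$) *Let $f$ be a bounded measurable function of the sample with $f(y^{i,z})-f(y)\le b$ for all $y$, $i$ and $z$. Then, for every integer $p\ge2$,*

$$\sigma_p(f)\lesssim\sqrt p\,\big\|\sqrt{\Gamma_f}\big\|_p+pb.$$
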